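\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mom}{\mathcal M}
\newcommand{\Pos}{\mathcal P}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\Av}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sxc}{sxc}

\title{An Unconditional Lower Bound for Semidefinite Approximations\\ in Fixed Dimension}
\author{Claude}
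\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for every fixed $n\ge12$, a smallest semidefinite extended formulation approximating the body of degree-four moments on $[-1,1]^n$ within Hausdorff distance $\eps$ has size $(1/\eps)^{\Theta(n)}$ as $\eps\to0$. The same holds for every higher degree, for the unit-ball section of the cone of nonnegative quartics in $n$ variables, and for the separable states on $\mathbb C^n\otimes\mathbb C^n$. The lower bound allows arbitrary auxiliary variables, coefficients and block sizes. It shows that Scheiderer's refutation of the Helton--Nie conjecture survives approximation: some convex semialgebraic sets have no semidefinite approximations of size polylogarithmic in $1/\eps$. Degree four is the threshold, since the moment bodies of degree at most three on the cube have such approximations for every fixed $n$.

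The proof averages a positive semidefinite factorization along random parallel flats, which makes it smooth, and then extracts smooth approximate square roots. A small formulation would thereby turn a nonnegative quartic that is not a sum of squares into one that is.
\end{abstract}

\section{Introduction}

When a hierarchy of relaxations converges slowly, one may still hope that another formulation, with better auxiliary variables, converges quickly. We exclude this for several basic convex sets of fixed dimension, by a lower bound that holds for all semidefinite formulations and needs no complexity assumption.

Auxiliary variables can indeed give exponential accuracy. Ben-Tal and Nemirovski~\cite{BN} approximate the disk within $\eps$ by a projection of a polyhedron with $O(\log(1/\eps))$ facets. Bach, Disser, Huiberts and Mosis~\cite{BDHM} use deformed products to do the same for the convex hull of a parabolic arc, preserving all vertices under the projection. Their exponential lower bound for the active-set method rests on this construction. Formulations of polylogarithmic size also exist for moment curves of every fixed degree~\cite{BFMP}. In this article we ask whether the phenomenon extends from the parabola to polynomials in several variables, even if semidefinite constraints are allowed.

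Let $v_d(x)$ be the vector of all monomials of degree at most $d$ in $x\in\R^n$. We consider
\begin{align*}
\Mom_{n,d}&:=\conv\{v_d(x): x\in[-1,1]^n\},\\
\Pos_{n,d}&:=\{p\in\R[x_1,\dots,x_n]:\deg p\le d,\ p\ge0\text{ on }\R^n,\ |p|\le1\},\\
\Sep_n&:=\conv\{uu^*\otimes vv^*: u,v\in\mathbb C^n,\ |u|=|v|=1\},
\end{align*}
where $|p|$ is the Euclidean norm of the coefficient vector. The \emph{moment body} $\Mom_{n,d}$ linearizes all polynomial objectives of degree $d$ over the cube, and $\Mom_{1,2}$ is affinely equivalent to the set approximated in~\cite{BDHM}. The set $\Sep_n$ consists of the separable quantum states.

A set $K'$ has a \emph{semidefinite lift of size $r$} if it is an affine image of an affine slice of the cone $\mathbb S^r_+$ of real positive semidefinite $r\times r$ matrices. This includes linear and second-order cone formulations. We call $K'$ an \emph{$\eps$-approximation} of $K$ if every point of either set is within Euclidean distance $\eps$ of a point of the other. Let $\sxc_\eps(K)$ be the smallest size of a semidefinite lift of an $\eps$-approximation of $K$.

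Nemirovski~\cite{Nem} asked whether every convex semialgebraic set has an exact semidefinite lift, and Helton and Nie~\cite{HN} conjectured that it does. Scheiderer~\cite{Sch} disproved this, with moment bodies and cones of nonnegative polynomials as counterexamples. Further counterexamples are the separable states~\cite{Faw} and the copositive cones of order at least five~\cite{BKT}.

These theorems do not say what the failure of exactness costs. For computation, a lift of size polylogarithmic in $1/\eps$ is nearly as good as an exact one, and such lifts exist even for transcendental functions like the matrix logarithm~\cite{FSP}. Complexity theory offers no obstruction either. Over a fixed compact semialgebraic set, a normalized linear function can be optimized to accuracy $\eps$ with polylogarithmically many arithmetic operations~\cite{Ren}.

\subsection*{Our results}

We determine the order of the exponent of $1/\eps$ for all three families.

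\begin{theorem}\label{thm:main}
Fix $n\ge12$. Let $K$ be $\Mom_{n,d}$ with fixed $d\ge4$, or $\Pos_{n,d}$ with fixed even $d\ge4$, or $\Sep_n$. For all sufficiently small $\eps>0$,
\[
\eps^{-\gamma_n}\le\sxc_\eps(K)\le\eps^{-4n},
\qquad\text{where }\gamma_n:=\max\Bigl\{\frac1{90},\ \frac n{30000}-2\Bigr\}.
\]
\end{theorem}

We have not optimized the constants. To our knowledge, this is the first lower bound by a power of $1/\eps$ for arbitrary semidefinite lifts approximating a fixed semialgebraic set. It refutes the approximate form of the Helton--Nie conjecture.

\begin{corollary}
There are compact convex semialgebraic sets $K$ for which $\sxc_\eps(K)$ is not bounded by any polynomial in $\log(1/\eps)$.
\end{corollary}

Level $\ell$ of the Schm\"udgen-type moment hierarchy on the cube~\cite{LS}, and of the Doherty--Parrilo--Spedalieri hierarchy for $\Sep_n$~\cite{DPS,NOP}, has size $\ell^{O(n)}$ and error $O(\ell^{-2})$. For fixed $n\ge12$ and $\eps\to0$, Theorem~\ref{thm:main} shows that these hierarchies are optimal for $\Mom_{n,d}$, $d\ge4$, and for $\Sep_n$, up to an absolute constant factor in the exponent. The comparison is with formulations whose constraints do not depend on the objective.

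The assumption $d\ge4$ is necessary.

\begin{theorem}\label{thm:cubic}
For every fixed $n\ge1$ and $d\le3$, we have $\sxc_\eps(\Mom_{n,d})=O(\log^n(1/\eps))$ as $\eps\to0$.
\end{theorem}

For $n\ge5$, the bodies $\Mom_{n,2}$ and $\Mom_{n,3}$ have no exact lift. This follows from~\cite{BKT}, since the copositive cone is the dual cone of a linear image of either body. So the absence of an exact lift does not by itself imply a bound like that of Theorem~\ref{thm:main}.

\subsection*{Further related work}

Lee, Raghavendra and Steurer~\cite{LRS} proved lower bounds for arbitrary semidefinite lifts by converting small factorizations into sums of squares of low degree. Such bounds have been transferred to separable states~\cite{GHR,HNW}, and exponential bounds were obtained recently~\cite{BI,KL}. All of these grow with the dimension. So do the bounds for approximating the semidefinite cone by linear constraints or small blocks~\cite{Faw2,SP}. Counting arguments show that some polygons need large semidefinite lifts~\cite{AKW,BDP}, but they do not apply to a prescribed body. In fixed dimension, slow convergence is known for particular hierarchies, see for example~\cite{BS}.

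Several of our ingredients come from earlier work. The local obstruction, that a smooth sum of squares yields a polynomial one, is Scheiderer's~\cite{Sch}; see also~\cite{Faw}. Our averaging lemma is a form of the classical Fourier estimate for projections of measures~\cite{Mat}. Related smoothing properties of inner products were used in communication complexity by Hatami, Hosseini and Lovett~\cite{HHL}. Lemma~\ref{lem:rational} is a variant of the Bernstein inequalities for rational functions~\cite{BE}. The idea of splitting a smoothed matrix function into a smooth square and a small positive semidefinite remainder appears, for noise on the Boolean cube, in~\cite{BI}, and it suggested the iteration in Section~\ref{sec:linear}. Theorem~\ref{thm:cubic} is related to approximations of nonnegative quadratics by ellipsoidal covers~\cite{Lu} and to the analysis of local minima of cubics by Ahmadi and Zhang~\cite{AZ}.

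\section{Semidefinite lifts and factorizations}

We write $\ip AB=\tr(AB)$ for symmetric matrices, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ and the $O$-notation stand for constants that may change from line to line. They may depend on $n$, $d$ and the width $m$ introduced below, but never on the accuracy, the size $r$, or the lift.

We use that a semialgebraic family of nonempty sets has a semialgebraic, hence Borel, choice function~\cite[Chapter~6]{vdD}. The following is a version of the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}.

\begin{lemma}\label{lem:GPT}
Let $K'\neq\emptyset$ have a semidefinite lift of size $r$. There are semialgebraic maps $U,V$ with values in $\mathbb S_+^{r+1}$ such that $f(e)=\ip{V(f)}{U(e)}$ for all $e\in K'$ and all affine functions $f$ that are nonnegative on $K'$.
\end{lemma}

\begin{proof}
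Write $K'=\pi(\mathbb S^r_+\cap\mathcal L)$. After passing to the smallest face of $\mathbb S^r_+$ that contains the slice, we may assume that $\mathcal L$ meets the interior of the cone. By strong duality, there are $Y\succeq0$ and $a\ge0$ with $f(\pi(X))=\ip YX+a$ for all $X\in\mathcal L$. Choose such a pair, and a preimage $X$ of $e$ in the slice, semialgebraically. Set $V(f)=\operatorname{diag}(Y,a)$ and $U(e)=\operatorname{diag}(X,1)$, padding with zeros if needed.
\end{proof}

We also need a rescaling in the spirit of~\cite{BDP}.

\begin{lemma}\label{lem:rescale}
Let $\mathcal A,\mathcal B\subseteq\mathbb S^r_+$ satisfy $\ip AB\le c$ for all $A\in\mathcal A$, $B\in\mathcal B$. After applying to each family a linear map that preserves positive semidefiniteness, and without changing any $\ip AB$, we may assume that $\tr B\le1$ and $\tr A\le cr$.
\end{lemma}

\begin{proof}
Compress all matrices to the sum of the ranges of the $A$. Finitely many $A$ now have a positive definite sum, so $\mathcal B$ is bounded. Then compress all matrices to the sum of the ranges of the $B$, which we may assume to be nonzero. The closed convex hull of $\mathcal B$ is compact and contains a positive definite matrix. Let $B_0$ maximize the determinant over it. First-order optimality gives $\tr(B_0^{-1}B)\le r$ for all $B\in\mathcal B$. Replace $B$ by $r^{-1}B_0^{-1/2}BB_0^{-1/2}$ and $A$ by $rB_0^{1/2}AB_0^{1/2}$. The latter has trace $r\ip A{B_0}\le cr$. Finally, pad with zeros.
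\end{proof}

\section{An unconditional lower bound for semidefinite lifts}

Let $q$ be a nonnegative quartic that is not a sum of squares. A lift writes every small copy $\delta^4q((w-z)/\delta)$ of $q$, up to the approximation error, as $\|A^{1/2}B(w)^{1/2}\|_F^2$. If $B^{1/2}$ were smooth enough at scale $\delta$, Taylor expansion would make $q$ a sum of squares. However, small lifts can be very rough. The lifts of the parabola in~\cite{BDHM} have exponentially many breakpoints.

We therefore use polynomials that are constant along a family of parallel flats. Averaging $B$ along these flats keeps the factorization valid, and for a random direction it makes $B$ smooth (Sections~\ref{sec:test} and~\ref{sec:tools}). It remains to find a smooth square root, which a smooth positive semidefinite function need not have. We give two ways of doing so approximately. The first works from twelve variables on (Section~\ref{sec:twelve}). The second gives an exponent linear in $n$ (Section~\ref{sec:linear}).

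\subsection{Quartics that are constant along flats}\label{sec:test}

Fix a \emph{width} $m\ge1$. We treat two cases at once.
\begin{itemize}
\item[(a)] Let $k=3$ and $q(t)=1+t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2-4t_1t_2t_3$. Let $\Omega_m=[-1,1]^m$, and for $\omega=x\in\Omega_m$ put $X_1=X_2=X_3=x$.
\item[(b)] Let $k=4$ and $q(t)=F((t_1,t_2,1),(t_3,t_4,1))$, where $F$ is a nonnegative biquadratic form on $\R^3\times\R^3$ that is not a sum of squares of bilinear forms~\cite{Choi}. Let $\Omega_m=[-1,1]^{2m}$, and for $\omega=(x,x')$ put $X_1=X_2=x$ and $X_3=X_4=x'$.
\end{itemize}
In both cases $q$ is nonnegative, has degree at most four, and is not a sum of squares of polynomials. For (a), see~\cite{CL}. In (b), each polynomial being squared would have degree at most one in $(t_1,t_2)$ and in $(t_3,t_4)$, and homogenizing would contradict the choice of $F$.

We give $\Omega_m$ the uniform distribution, so that each $X_i$ is uniform on $[-1,1]^m$. For $y=(y_1,\dots,y_k)\in([-1,1]^m)^k$, put
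\[
s_y(\omega):=(y_1^\top X_1,\dots,y_k^\top X_k)\in[-m,m]^k .
\]
For $z\in[-1,1]^k$, $\delta\in(0,1]$ and $\alpha\in[-m-3,m+3]^k$, define
\[
p_{y,z,\delta}(\omega,\alpha):=\delta^4\,q\Bigl(\frac{\alpha+s_y(\omega)-z}{\delta}\Bigr).
\]
As a polynomial in $(\omega,\alpha)$, this is globally nonnegative, has degree at most four, and has coefficients bounded by $C$.

\begin{definition}
An \emph{$\eta$-factorization} of size $r$ and width $m$ consists of matrices $A(y,z,\delta)$ and $B(\omega,\alpha)$ in $\mathbb S^r_+$, with $B$ Borel, such that for all arguments
\[
|\ip{A(y,z,\delta)}{B(\omega,\alpha)}-p_{y,z,\delta}(\omega,\alpha)|\le\eta .
\]
\end{definition}

\begin{lemma}\label{lem:reduction}
Let $K$ be as in Theorem~\ref{thm:main}, let $\eps\le1$, and let $m\le n-3$. In case (a) or in case (b), there is a $C\eps$-factorization of size $\sxc_\eps(K)+1$ and width $m$.
\end{lemma}

\begin{proof}
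We may take $m=n-3$, since setting coordinates to zero gives the smaller widths. Let $K'$ be an $\eps$-approximation with a smallest lift, and take $U,V$ from Lemma~\ref{lem:GPT}.

For $\Mom_{n,d}$, use case (a) and the point $e=v_d(x,\alpha/(m+3))\in K$. We have $p_{y,z,\delta}(\omega,\alpha)=f(e)$ for a linear function $f=f_{y,z,\delta}$ that has norm at most $C$ and is nonnegative on $K$. Thus $f+C\eps\ge0$ on $K'$. Choose $e'\in K'$ within distance $\eps$ of $e$, semialgebraically in $(\omega,\alpha)$. Set $A=V(f+C\eps)$ and $B=U(e')$.

For $\Pos_{n,d}$, exchange the roles. For a suitable constant $C_1$, the polynomial $p_{y,z,\delta}/C_1$ lies in $K$, hence within $\eps$ of some $p'\in K'$. If $f$ denotes evaluation at $(x,\alpha)$, then $f+C\eps\ge0$ on $K'$. Set $A=C_1U(p')$ and $B=V(f+C\eps)$.

For $\Sep_n$, use case (b) and the real vectors $u=(1,\alpha_1,\alpha_2,x)$ and $v=(1,\alpha_3,\alpha_4,x')$. Then $p_{y,z,\delta}=F(Tu,T'v)$ for bounded real $3\times n$ matrices $T,T'$ depending only on $(y,z,\delta)$. Let $\widetilde F$ be the bilinear form on real symmetric matrices with $\widetilde F(aa^\top,bb^\top)=F(a,b)$. The rule
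\[
f(Y\otimes Y'):=\widetilde F\bigl(T(\operatorname{Re}Y)T^\top,\ T'(\operatorname{Re}Y')T'^\top\bigr)
\]
defines a real linear function of norm at most $C$ on Hermitian matrices. It is nonnegative on $\Sep_n$, because the real part of a positive semidefinite matrix is positive semidefinite. We have $p_{y,z,\delta}=|u|^2|v|^2f(e)$ for $e=uu^\top\otimes vv^\top/(|u|^2|v|^2)\in K$. Choose $e'$ as before, and set $A=V(f+C\eps)$ and $B=|u|^2|v|^2U(e')$.
\end{proof}

We put every $\eta$-factorization with $\eta\le1$ into a normal form. First apply Lemma~\ref{lem:rescale}. Then extend $B$ by zero to all $\alpha\in\R^k$, and convolve it in $\alpha$ with a smooth probability density supported in $[-\eta,\eta]^k$. Now $B$ is Borel, continuous in $\alpha$, and zero for $\alpha\notin[-m-4,m+4]^k$. Everywhere,
\begin{equation}\label{eq:normal}
\tr B\le1,\qquad \tr A\le Cr,\qquad \ip AB\le C .
\end{equation}
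The factorization has error $O(\eta)$ for $\alpha\in[-m-2,m+2]^k$. Define the averaging operator
\[
(\Av_yB)(w):=\E_\omega\,B(\omega,w-s_y(\omega)).
\]
Since $p_{y,z,\delta}(\omega,w-s_y(\omega))$ does not depend on $\omega$, we obtain
\begin{equation}\label{eq:key}
\ip{A(y,z,\delta)}{(\Av_yB)(z+\delta t)}=\delta^4q(t)+O(\eta)
\qquad\text{whenever }z+\delta t\in[-2,2]^k .
\end{equation}

\subsection{Averaging and the local obstruction}\label{sec:tools}

For a matrix-valued function $G$ on $\R^k$, let $\widehat G(\xi)=\int e^{-\ii\xi^\top w}G(w)\,dw$ and
\[
\mathcal E_m(G):=\int_{\R^k}|\xi|^m\,\|\widehat G(\xi)\|_F^2\,d\xi .
\]
Averaging gains $m/2$ derivatives, with a constant that does not depend on the matrix size.

\begin{lemma}\label{lem:average}
Let $f$ be a bounded Borel matrix-valued function on $\Omega_m\times\R^k$ with bounded support. For uniformly random $y$,
\[
\E_y\,\mathcal E_m(\Av_yf)\le C\,\E_\omega\int\|f(\omega,\alpha)\|_F^2\,d\alpha .
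\]
\end{lemma}

\begin{proof}
Let $\widehat f$ be the Fourier transform in $\alpha$. Fix $\xi\ne0$ and an index $i$ with $|\xi_i|\ge|\xi|/2$. Fix also all $y_l$ with $l\ne i$, and put
\[
g(x):=\E\Bigl[e^{-\ii\sum_{l\ne i}\xi_ly_l^\top X_l}\,\widehat f(\omega,\xi)\Bigm|X_i=x\Bigr].
\]
Then $\widehat{\Av_yf}(\xi)=2^{-m}\int_{[-1,1]^m}e^{-\ii\xi_iy_i^\top x}g(x)\,dx$. Plancherel's theorem in $y_i$, followed by Jensen's inequality, gives
\[
\E_{y_i}\|\widehat{\Av_yf}(\xi)\|_F^2
\le C|\xi_i|^{-m}\int_{[-1,1]^m}\|g(x)\|_F^2\,dx
\le C|\xi|^{-m}\,\E_\omega\|\widehat f(\omega,\xi)\|_F^2 .
\]
Average over the other $y_l$, multiply by $|\xi|^m$, integrate over $\xi$, and apply Plancherel's theorem again.
\end{proof}

Fix a real Schwartz function $\varphi$ on $\R^k$ such that $0\le\widehat\varphi\le1$, with $\widehat\varphi=1$ for $|\xi|\le1$ and $\widehat\varphi=0$ for $|\xi|\ge2$. Put $\varphi_\sigma(w)=\sigma^{-k}\varphi(w/\sigma)$.

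We state the local obstruction on a finite grid. Let $\Gamma_\ell=\{0,\dots,2\ell\}^k$, and let $\Delta_i$ be the forward difference with unit step in the $i$th coordinate.

\begin{lemma}\label{lem:obstruction}
For every $\ell\ge2$ there is $\kappa>0$ such that no map $h$ from $\Gamma_\ell$ to a real Hilbert space satisfies
\[
\bigl||h(t)|^2-q(t)\bigr|\le\kappa\qquad\text{and}\qquad|\Delta_i^{\ell+1}h(t)|\le\kappa
\]
for all $i$ and all $t$ at which these expressions are defined.
\end{lemma}

\begin{proof}
Otherwise there are such maps for a sequence $\kappa\to0$. They are uniformly bounded, and we may assume that they take values in $\R^{|\Gamma_\ell|}$. A limit $h$ of a subsequence satisfies $|h|^2=q$ and $\Delta_i^{\ell+1}h=0$ on the grid. By the second condition, $h$ is the restriction of a polynomial map of degree at most $\ell$ in each variable. The polynomial $|h|^2-q$ then has degree at most $2\ell$ in each variable and vanishes on $\Gamma_\ell$. So it vanishes identically, and $q$ is a sum of squares, a contradiction.
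\end{proof}

\subsection{A lower bound in twelve variables}\label{sec:twelve}

Our first square root is a rational function. We begin by showing that a bounded rational function of degree $D$ is analytic at scale $1/D$ around most points.

\begin{lemma}\label{lem:rational}
Let $H$ be a matrix of univariate rational functions with a common denominator. Suppose that the numerators and the denominator have degree at most $D$, where $D\ge1$, and that $\|H\|\le1$ on $[-2,2]$. Let $\rho>0$. For all $x\in[-1,1]$ outside a set of measure at most $CD\rho$, the function $H$ is holomorphic and satisfies $\|H\|\le e^8$ on the complex disk of radius $\rho$ around $x$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
We may assume that $\rho$ is smaller than an absolute constant. The map $u\mapsto4u/(1+u^2)$ sends $\R$ onto $[-2,2]$ and has a holomorphic inverse branch near $[-1,1]$. Substituting it changes radii and measures by constant factors. It therefore suffices to prove the claim when $\|H\|\le1$ on all of $\R$ and the denominator has degree at most $2D$.

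Let $\zeta$ range over the nonreal zeros of the denominator, with multiplicity. Discard all $x$ that lie within $2\rho$ of some $\zeta$, and all $x$ with $\sum_\zeta|\operatorname{Im}\zeta|/|x-\zeta|^2>1/\rho$. Each summand has integral $\pi$, so the discarded set has measure at most $(8+2\pi)D\rho$.

The function $H(u)\prod_{\operatorname{Im}\zeta>0}(u-\zeta)/(u-\bar\zeta)$ is holomorphic and bounded in the upper half-plane. By the maximum principle, its norm there is at most one. If $x$ was not discarded, $|u-x|\le\rho$ and $\operatorname{Im}u\ge0$, then $|u-\zeta|\ge|x-\zeta|/2$, and hence
\[
\|H(u)\|^2\le\prod_{\operatorname{Im}\zeta>0}\Bigl(1+\frac{4\operatorname{Im}u\,\operatorname{Im}\zeta}{|u-\zeta|^2}\Bigr)\le e^{16}.
\]
The lower half-plane is symmetric.
\end{proof}

Newman~\cite{New} proved that, for $j\ge5$, some rational function of degree at most $j$ approximates $|x|$ within $3e^{-\sqrt j}$ on $[-1,1]$. Its even part is a rational function of $x^2$. So, for small $\theta>0$, there is a rational function $g$ of degree $O(\log^2(1/\theta))$ that approximates $\sqrt x$ within $O(\theta^2)$ on $[0,1]$. After an affine adjustment of the same order, $g$ maps $[0,1]$ into itself. Then $\psi(x)=g(g(x^2))$ satisfies
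\begin{equation}\label{eq:newman}
\deg\psi=O(\log^4(1/\theta)),\qquad \psi(x)^2=|x|+O(\theta)\quad\text{on }[-1,1].
\end{equation}

\begin{proposition}\label{prop:twelve}
For all sufficiently small $\eta$, every $\eta$-factorization of width $9$ has size $r>\eta^{-1/89}$.
\end{proposition}

\begin{proof}
Put $R=\eta^{-1/89}$, $\sigma=R^{-20}$ and $\delta=R^{-22}$, and suppose that $r\le R$. By~\eqref{eq:normal} and Lemma~\ref{lem:average}, we can fix $y$ such that $G=\Av_yB$ satisfies $\mathcal E_9(G)\le C$. Note that $G\succeq0$ and $\tr G\le1$.

First, we replace $G$ by a polynomial. The function $\varphi_\sigma*G$ has operator norm at most $\|\varphi\|_{L^1}$. By Plancherel's theorem, its $L^2$-distance from $G$ in the Frobenius norm is $O(\sigma^{9/2})=O(R^{-90})$. In its Fourier inversion formula, $|\xi^\top w|\le8/\sigma$ for $w\in[-2,2]^k$. Replacing the exponential by its Taylor polynomial of degree $\lceil100/\sigma\rceil$ therefore causes an error $O(\sigma^{-k}e^{-1/\sigma})$ on this cube. We obtain a real symmetric matrix polynomial $P$ of degree $O(R^{20})$ and a constant $C_0$ with
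\begin{equation}\label{eq:P}
\|P\|\le C_0\ \text{ on }[-2,2]^k,\qquad\int_{[-2,2]^k}\|P-G\|^2=O(R^{-180}).
\end{equation}

Second, we take a rational square root. Let $\psi$ satisfy~\eqref{eq:newman} with $\theta=R^{-90}$, and put $H=C_0^{1/2}\psi(P/C_0)$. On $[-2,2]^k$, this matrix is symmetric and has norm $O(1)$. Since $G\succeq0$, every eigenvalue of $P$ is at least $-\|P-G\|$. Thus, pointwise,
\begin{equation}\label{eq:H}
\|H^2-G\|\le3\|P-G\|+O(R^{-90}).
\end{equation}
By Cramer's rule, the entries of $H$ have numerators and a common denominator of degree at most $r\deg\psi\deg P\le D:=CR^{21}\log^4R$.

Third, we choose the location. Let $z$ be uniform in $[-\frac12,\frac12]^k$, and let $\rho=c/D$ for a small constant $c>0$. Consider the constantly many points $z+\delta t$ with $t\in\Gamma_{44}$, all of which lie in $[-1,1]^k$. Apply Markov's inequality to~\eqref{eq:P}, and apply Lemma~\ref{lem:rational} on each axis-parallel line. By a union bound, there is a $z$ such that, at each of these points,
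\begin{itemize}
\item $\|P-G\|=O(R^{-90})$, and
\item in each single coordinate, $H$ is holomorphic with norm $O(1)$ on a disk of radius $\rho$.
\end{itemize}

Finally, put $A=A(y,z,\delta)$ and $h(t)=\delta^{-2}A^{1/2}H(z+\delta t)$, with the Frobenius norm. By~\eqref{eq:normal}, \eqref{eq:key} and~\eqref{eq:H},
\[
|h(t)|^2=q(t)+\delta^{-4}\,O(\eta+rR^{-90})=q(t)+O(R^{-1})\qquad(t\in\Gamma_{44}).
\]
We have $\delta/\rho=O(R^{-1}\log^4R)$, so $45\delta\le\rho/2$ for large $R$. Cauchy's estimate now gives
\[
|\Delta_i^{45}h(t)|\le C\delta^{-2}\sqrt r\,(\delta/\rho)^{45}=O(R^{-1/2}\log^{180}R).
\]
For large $R$, this contradicts Lemma~\ref{lem:obstruction} with $\ell=44$.
\end{proof}

\subsection{An exponent linear in the number of variables}\label{sec:linear}

The degree of the rational square root grows linearly with $r$, so the preceding argument can only give a bounded exponent. We now take a square root of only the large eigenvalues. This root is smooth, with bounds independent of $r$. It leaves a remainder that is small and positive semidefinite, but less smooth. Averaging over a fresh block of variables makes the remainder smooth again \emph{relative to its own size}, so the step can be repeated.

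\begin{lemma}\label{lem:split}
Let $m>10$ and $0<\sigma\le1$. Let $G\colon\R^k\to\mathbb S^r_+$ be continuous with compact support, and suppose that
\[
\int G(w)\,dw\preceq I,\qquad\mathcal E_m(G)\le\sigma^{-(m-10)} .
\]
Then $G=H^2+Q$, where $H=G(G+\sigma I)^{-1/2}$ and $Q=\sigma G(G+\sigma I)^{-1}$ satisfy
\[
0\preceq Q\preceq G,\qquad Q\preceq\sigma I,\qquad\|\partial_i^3H\|\le C\sigma^{-23}\quad(1\le i\le k).
\]
\end{lemma}

\begin{proof}
Only the derivative bound needs proof. Let $0\le a\le3$. Since $G\succeq0$ and $\int G\preceq I$, testing against unit vectors gives
\[
\|\partial_i^a(\varphi_\sigma*G)\|\le\sup|\partial_i^a\varphi_\sigma|\le C\sigma^{-4-a}.
\]
For the high frequencies, the Cauchy--Schwarz inequality and $k\le4$ give
\[
\int_{|\xi|\ge1/\sigma}|\xi|^3\|\widehat G(\xi)\|_F\,d\xi
\le\mathcal E_m(G)^{1/2}\Bigl(\int_{|\xi|\ge1/\sigma}|\xi|^{6-m}d\xi\Bigr)^{1/2}\le C .
\]
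Hence $G$ is three times continuously differentiable and $\|\partial_i^aG\|\le C\sigma^{-4-a}$. For $a\ge1$, this is at most $C\sigma^{-5a}$.

For $s\ge0$, let $W_s=(G+(\sigma+s)I)^{-1}$. The derivative $\partial_i^aW_s$ is a signed sum of boundedly many products $W_s(\partial_i^{a_1}G)W_s\cdots(\partial_i^{a_b}G)W_s$, with $a_1,\dots,a_b\ge1$ summing to $a$. So its norm is at most $C(\sigma+s)^{-1}\sigma^{-6a}$. From
\[
(G+\sigma I)^{-1/2}=\frac1\pi\int_0^\infty W_s\,s^{-1/2}\,ds
\]
we get $\|\partial_i^a(G+\sigma I)^{-1/2}\|\le C\sigma^{-1/2-6a}$. The product rule yields $\|\partial_i^3H\|\le C\sigma^{-4-1/2-18}$.
\end{proof}

\begin{proposition}\label{prop:linear}
Fix $m>310$. For all sufficiently small $\eta$, every $\eta$-factorization of width $100m$ has size $r>\eta^{-(m-310)/300}$.
\end{proposition}

\begin{proof}
Put $J=100$, $\sigma=\eta^{1/100}$, $\delta=\sigma^{24}$ and $\tau=\sigma^{100}/r$. Suppose that $r^3\le\sigma^{-(m-310)}$. Split the coordinates into $J$ blocks of width $m$, so that
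\[
\omega=(\omega^1,\dots,\omega^J),\qquad y=(y^1,\dots,y^J),\qquad s_y(\omega)=\sum_js_{y^j}(\omega^j).
\]
Let $y$ be uniformly random.

\emph{The iteration.} Start with $Q_0=B$. Given $Q_{j-1}$, a function of $(\omega^{\ge j},\alpha)$, define
\begin{align*}
N_j(\omega^{>j})&:=\tau I+\E_{\omega^j}\int Q_{j-1}(\omega^{\ge j},\alpha)\,d\alpha,\\
G_j(\omega^{>j},w)&:=\E_{\omega^j}\,Q_{j-1}\bigl(\omega^{\ge j},w-s_{y^j}(\omega^j)\bigr).
\end{align*}
For fixed $\omega^{>j}$, the function $\widetilde G_j=N_j^{-1/2}G_jN_j^{-1/2}$ of $w$ satisfies $\int\widetilde G_j\preceq I$. Call $\omega^{>j}$ \emph{good} if $\mathcal E_m(\widetilde G_j)\le\sigma^{-(m-10)}$. In that case, write $\widetilde G_j=\widetilde H_j^2+\widetilde Q_j$ as in Lemma~\ref{lem:split}, and set
\[
H_j=N_j^{1/2}\widetilde H_j,\qquad Q_j=N_j^{1/2}\widetilde Q_jN_j^{1/2},\qquad Z_j=0.
\]
Otherwise, set $H_j=Q_j=0$ and $Z_j=G_j$. In both cases,
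\begin{equation}\label{eq:step}
G_j=H_jH_j^\top+Z_j+Q_j,\qquad0\preceq Q_j\preceq G_j,\qquad Q_j\preceq\sigma N_j .
\end{equation}
By induction, $G_j$ and $Q_j$ have trace at most one, are Borel, are continuous in $w$, and vanish outside a box that depends only on $m$. With $s_j=\sum_{l>j}s_{y^l}(\omega^l)$, unrolling~\eqref{eq:step} gives
\begin{equation}\label{eq:unroll}
(\Av_yB)(w)=\sum_{j=1}^J\E_\omega\bigl[(H_jH_j^\top+Z_j)(\omega^{>j},w-s_j)\bigr]+Q_J(w).
\end{equation}

\emph{The discarded terms.} Neither $Q_{j-1}$ nor $N_j$ depends on $y^j$, and $\|N_j^{-1/2}Q_{j-1}N_j^{-1/2}\|_F\le1/\tau$. For fixed $y^{<j}$ and $\omega^{>j}$, Lemma~\ref{lem:average} therefore gives $\E_{y^j}\mathcal E_m(\widetilde G_j)\le C\tau^{-2}$. By Markov's inequality and Fubini's theorem, we can fix $y$ with
\[
\sum_j\Pr_\omega[\omega^{>j}\text{ is not good in step }j]\le C\tau^{-2}\sigma^{m-10}=Cr^2\sigma^{m-210}.
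\]
Put $A=A(y,0,\delta)$. We have $\ip A{Z_j}\le Cr$ everywhere. So, for every $w$, the terms $Z_j$ in~\eqref{eq:unroll} contribute at most $Cr^3\sigma^{m-210}\le C\sigma^{100}$ to $\ip A{(\Av_yB)(w)}$.

\emph{The remainder.} Let $\nu_j=\E_\omega\ip A{N_j}$. By~\eqref{eq:normal}, we have $\nu_1\le C$ and $\tau\tr A\le C\sigma^{100}$. Since $Q_j\preceq\sigma N_j$ and $Q_j$ is supported in a fixed box,
\[
\nu_{j+1}\le C\sigma^{100}+C\sigma\nu_j .
\]
Thus $\nu_j\le C\sigma^{j-1}$ for all $j\le J$, and $\ip A{Q_J(w)}\le\sigma\nu_J\le C\sigma^{100}$.

\emph{The sum of squares.} For $t\in\Gamma_2$, let
\[
h(t):=\delta^{-2}\bigl(A^{1/2}H_j(\omega^{>j},\delta t-s_j)\bigr)_{j=1}^J .
\]
We regard this as an element of the Hilbert space of $J$-tuples of square-integrable matrix-valued functions of $\omega$. By~\eqref{eq:key}, \eqref{eq:unroll} and the two estimates above,
\[
|h(t)|^2=q(t)+O(\delta^{-4}\sigma^{100})=q(t)+O(\sigma^4).
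\]
For good $\omega^{>j}$, a third difference of $\widetilde H_j$ with step $\delta$ along an axis has operator norm at most $C\delta^3\sigma^{-23}$. Also $\|A^{1/2}N_j^{1/2}\|_F^2=\ip A{N_j}$. Therefore
\[
|\Delta_i^3h(t)|\le C\delta\sigma^{-23}\Bigl(\sum_j\nu_j\Bigr)^{1/2}=O(\sigma).
\]
For small $\sigma$, this contradicts Lemma~\ref{lem:obstruction} with $\ell=2$.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\sxc_\eps(K)$ with $\eps$ small. Since $n-3\ge9$, Lemma~\ref{lem:reduction} and Proposition~\ref{prop:twelve} give $r+1>(C\eps)^{-1/89}$. If $\gamma_n>1/90$, then $m=\lfloor(n-3)/100\rfloor$ exceeds $310$ and satisfies $(m-310)/300>\gamma_n$. In this case, Proposition~\ref{prop:linear} gives $r+1>(C\eps)^{-(m-310)/300}$. Either way, $r\ge\eps^{-\gamma_n}$ for all sufficiently small $\eps$.

For the upper bound, recall that a polytope with $N$ vertices has a lift of size $N$. Nets of the cube and of the product of two complex unit spheres give $\eps$-approximations of $\Mom_{n,d}$ and $\Sep_n$ with $O(\eps^{-n})$ and $O(\eps^{-(4n-2)})$ vertices, respectively. For $\Pos_{n,d}$, impose $|p|\le1$, and require the degree-$d$ homogenization of $p$ to be nonnegative on an $\eps$-net of the unit sphere in $\R^{n+1}$. This has size $O(\eps^{-n})$. Adding $O(\eps)(1+|x|^2)^{d/2}$ and rescaling moves any such $p$ into $\Pos_{n,d}$, so the error is $O(\eps)$. Replacing $\eps$ by $\eps/C$ completes the proof.
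\end{proof}

\section{Small lifts up to degree three}

Cubics have no local obstruction. A cubic that is positive on a large box has a semidefinite certificate of bounded size on a smaller one.

\begin{lemma}\label{lem:cubic}
For every $n$ there are $R\ge1$ and a spectrahedron $\mathcal S$ such that
\[
\conv v_3([-1,1]^n)\subseteq\mathcal S\subseteq\conv v_3([-R,R]^n).
\]
\end{lemma}

\begin{proof}
Identify the points of the ambient space with linear functionals $\Lambda$ on the polynomials of degree at most three, so that $v_3(x)$ is evaluation at $x$. Let $b(x)=2n-|x|^2$. Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of a simplex that contains $[-1,1]^n$ and has vertices $a_0,\dots,a_n$. Define
\[
\mathcal S:=\{\Lambda:\Lambda(1)=1,\ \Lambda(b)\ge0,\ \Lambda(\lambda_ig^2)\ge0\text{ for all }i\text{ and all affine }g\}.
\]
This is a spectrahedron, and the first inclusion is clear. By separation, the second follows if $\Lambda(p)\ge0$ for all $\Lambda\in\mathcal S$ and all $p$ of degree at most three that are positive on $[-R,R]^n$.

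Assume $R':=R-\sqrt{2n}>0$. On the open ball $\{b>0\}$, the ratio $p/b$ attains a minimum $\theta>0$ at some point $x_0$. Then $p-\theta b$ is nonnegative on $[-R,R]^n$ and vanishes at $x_0$. In suitable orthonormal coordinates $u$ centered at $x_0$, we have $p-\theta b=Q+T$ with
\[
Q=\sum_i\mu_iu_i^2,\qquad\mu_1\ge\dots\ge\mu_n\ge0,\qquad T=\sum_{i\le j\le l}c_{ijl}u_iu_ju_l .
\]
Nonnegativity at $\pm u$ for $|u|=R'$, together with homogeneity, gives $|T(u)|\le|u|Q(u)/R'$ for all $u$.

We claim that $|c_{ijl}|\le C\sqrt{\mu_i\mu_j}/R'$. Increasing all $\mu_i$ by the same amount preserves the bound on $T$, so by taking a limit we may assume that they are positive. Consider the box on which $|u_s|\le\sqrt{\mu_l/\mu_s}$ for $s\in\{i,j,l\}$ and all other coordinates vanish. There $|u|\le\sqrt3$ and $Q\le3\mu_l$, so $|T|\le C\mu_l/R'$. Rescale this box to a unit cube, on which the coefficients of a cubic are bounded by a constant times its supremum norm. We get $|c_{ijl}|\,\mu_l/\sqrt{\mu_i\mu_j}\le C\mu_l/R'$, as claimed.

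Put $g_i=\sqrt{\mu_i}\,u_i$. By the claim, $Q+T=g^\top E(x)g$ for a symmetric matrix $E(x)$ that is affine in $x$ and satisfies $\|E(x)-I\|\le C|x-x_0|/R'$. If $R$ is large in terms of $n$, then every $E(a_i)$ is positive semidefinite. The identity
\[
p=\theta b+\sum_{i=0}^n\lambda_i\,g^\top E(a_i)g
\]
now shows that $\Lambda(p)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
By projection, it suffices to treat $d=3$. Cover $[-1+\eps,1-\eps]$ by $O(\log(1/\eps))$ intervals whose $R$-fold dilates about their midpoints lie in $[-1,1]$. This is possible with lengths that decrease geometrically towards the endpoints. Products of these intervals give $O(\log^n(1/\eps))$ boxes covering $[-1+\eps,1-\eps]^n$.

An affine change of variables acts linearly on moment vectors. For each box, Lemma~\ref{lem:cubic} thus gives a spectrahedron $\mathcal S_j=\{\Lambda:\Lambda(1)=1,\ L_j(\Lambda)\succeq0\}$ that contains the moment vectors of the box and lies in $\Mom_{n,3}$. Here $L_j$ is linear and has constant size. The convex hull of the $\mathcal S_j$ is an $O(\eps)$-approximation of $\Mom_{n,3}$. Since the $\mathcal S_j$ are nonempty and bounded, it equals
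\[
\Bigl\{\sum_j\Lambda_j:\ L_j(\Lambda_j)\succeq0,\ \Lambda_j(1)\ge0,\ \sum_j\Lambda_j(1)=1\Bigr\},
\]
and each map $\Lambda\mapsto(L_j(\Lambda),\Lambda(1))$ is injective. This is a semidefinite lift of size $O(\log^n(1/\eps))$.
\end{proof}

\section{Future research}

In one variable, moment bodies of every degree have exact semidefinite lifts. For degree at least four, our results leave open the range $2\le n\le11$. The number twelve arises because three variables carry $q$, and nine more are needed for averaging to gain more than four derivatives.

\begin{question}
What is the smallest $n$ for which $\sxc_\eps(\Mom_{n,4})$, or $\sxc_\eps(\Sep_n)$, grows at least like a power of $1/\eps$?
\end{question}

The constants in our exponents are also far apart. The moment hierarchy on the cube achieves size $O(\eps^{-n/2})$.

\begin{question}
Is the optimal exponent of $1/\eps$ for $\Mom_{n,4}$ equal to $(\frac12-o(1))n$ as $n\to\infty$?
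\end{question}

\section*{Declarations}
This article was written by an AI system. The proofs have not been refereed or machine-checked.

\end{document}
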